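# Beyond Greedy: The Exact Approximability of Mahalanobis-Ensemble Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahalanobis-Ensemble Decoding (ME-Decoding; Xue et al., 2026) chooses the sampling support of a language model by maximizing a score. The score combines token probabilities, a Gaussian kernel with adaptive bandwidth, and an entropy-dependent size penalty. We determine how well it can be optimized. For every fixed penalty parameter and every lower bound $\mu\in(0,1)$ on the smallest kernel eigenvalue, the polynomial-time approximation threshold is exactly $4\mu/(1+\mu)^2$, unless P = NP. The previous guarantee was $1-e^{-\mu}$, under an additional condition-number assumption, with no proved lower bound. At high-entropy steps, exact decoding takes time $N^{\Theta(\log(1/\mu))}$ for $N$ candidates under Gap-ETH, and faster algorithms do essentially no better than keeping the top token. Our proof also gives the exact threshold for choosing $k$ observations to minimize the predictive variance of a squared-exponential Gaussian process.

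## 1 Introduction

Truncation rules such as Top-$k$ and nucleus sampling select tokens by probability alone (Fan et al., 2018; Holtzman et al., 2020). Geometry-aware decoders also use token embeddings (Davoodi et al., 2026). Xue et al. (2026) treat this selection as ensemble pruning and maximize the *Mahalanobis-Ensemble Score* (MES) by forward selection with early stopping.

They state without proof that the maximization is NP-hard. They prove the ratio $1-e^{-\mu}$, where $\mu$ bounds the smallest eigenvalue of the kernel matrix from below. Their theorem requires the condition number to be at most the size penalty, which is below 1.9 at the default setting. The ratio comes from Das and Kempe (2011) and never exceeds $1-1/e$.

| Result | Objective | Extra assumption | Ratio | Matching hardness |
|---|---|---|---|---|
| Das and Kempe (2011) | fixed size | none | $1-e^{-\mu}$ | ✗ |
| Xue et al. (2026) | MES | small condition number | $1-e^{-\mu}$ | ✗ |
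| **This paper** | MES | none | $4\mu/(1+\mu)^2$ | ✓ |

*Table 1: Guarantees in terms of the smallest eigenvalue.*

Hardness results for sparse regression (Natarajan, 1995; Foster et al., 2015; Lin et al., 2026) are free to choose both the matrix and the sparsity budget. In ME-Decoding the matrix must be Gaussian, and the probabilities determine both its bandwidth and the size penalty. This leaves the following question.

> *How close to the best geometry-aware token set can any efficient decoder get?*

Our contributions are these:

- We prove that the approximation threshold of MES is $4\mu/(1+\mu)^2$, for the score exactly as Xue et al. define it.
- We prove the corresponding threshold for neighbor selection in Gaussian-process prediction.
- We give a tight running-time bound for high-entropy steps. It applies even to finding a single token of an optimal set.
- We remove the condition-number assumption from the greedy guarantee, and show that a sign constraint removes the hardness altogether.

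## 2 Motivation

### 2.1 Background of ME-Decoding

An *instance* consists of $N\ge2$ unit embeddings $\mathbf e_i$ and a positive probability vector $p$. Token $0$ is a most probable token. The kernel is

$$C_{ij}=1-\mathbf e_i^\top\mathbf e_j,\qquad \epsilon=\tfrac12\sum_{i,j}p_ip_jC_{ij},\qquad K_{ij}=\exp(-C_{ij}/\epsilon).$$

Let $H=1-\|p\|^2$ be the Tsallis entropy, and put $c=1+\lambda H$ for a parameter $\lambda>0$, whose default is $0.9$. The energy and score of a token set are

$$\mathrm{MEE}(S)=p_S^\top K_S^{-1}p_S,\qquad \mathrm{MES}(S)=\mathrm{MEE}(S)\,c^{-|S|}.$$

The exact decoder samples from a set attaining $\mathrm{MES}^\star=\max_S\mathrm{MES}(S)$. We will use the identities

$$\mathrm{MEE}(S)=\max_{\operatorname{supp}x\subseteq S}\big(2p^\top x-x^\top Kx\big)=\max_{\substack{\operatorname{supp}x\subseteq S\\x\ne0}}\frac{(p^\top x)^2}{x^\top Kx}.\tag{1}$$

A *$\mu$-instance* is one with $K\succeq\mu I$. Inputs and fixed parameters are rational, embeddings are normalized internally, and scores are evaluated to polynomially many bits. We write $\chi_i$ for a standard basis vector, $J$ for the all-ones matrix, and

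$$\alpha(\mu)=\frac{4\mu}{(1+\mu)^2}.$$

### 2.2 Connection to Gaussian-Process Prediction

When $H$ is bounded away from zero, the penalty forces optimal sets to be small. When $H$ is small, $p$ is close to $\chi_0$. Then $\mathrm{MEE}(\{0\}\cup T)$ is close to $1/\mathrm{Var}(T)$, where

$$\mathrm{Var}(T)=1-K_{0T}K_T^{-1}K_{T0}=\min_{\operatorname{supp}y\subseteq T}(\chi_0+y)^\top K(\chi_0+y),\qquad 0\notin T.$$

This is the variance at site $0$ of a Gaussian process observed on $T$. The squared-exponential covariance on points $u_i$, without and with a nugget $\mu$, is

$$G(u)_{ij}=\exp(-\|u_i-u_j\|^2/2),\qquad K_\mu(u)=\mu I+(1-\mu)G(u).$$

Minimizing $\mathrm{Var}(T)$ over $|T|=k$ is the selection step of Vecchia approximation and of local Gaussian-process regression. It is usually done by nearest neighbors or greedily (Vecchia, 1988; Gramacy and Apley, 2015; Huan et al., 2023). Exact minimization is NP-hard for unrestricted matrices (see Kaminetz and Webber, 2026). Earlier multiplicative guarantees for such error objectives include those for coherence $O(1/k)$ (Das and Kempe, 2008) and for low rank (Yi and Li, 2026).

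## 3 Method: Relaxed Forward Selection

### 3.1 A Convex Surrogate

Let $K\succeq\mu I$ have unit diagonal. Write $K-\mu I$ as the Gram matrix of vectors $a_i$, so that $\|a_i\|^2=1-\mu$. For a budget $1\le k<N$, consider

$$\Psi(y,z)=\mu+\Big\|a_0+\sum_{i\neq0}y_ia_i\Big\|^2+\sum_{i\ne0}\frac{y_i^2}{z_i},\qquad 0\le z_i\le1,\quad\sum_{i\ne0}z_i=k,$$

with $0/0=0$. This function is jointly convex. It is the perspective relaxation of sparse ridge regression (Pilanci et al., 2015; Xie and Deng, 2020), with the ridge weight raised from $\mu$ to $1$. The increase pays for the sampling variance in Maurey's method (Pisier, 1981).

### 3.2 Optimization Strategy

Given $(y,z)$ with all $z_i>0$, put $w_i=y_i/z_i$. For $|T|\le k$, define

$$z^T_i=\begin{cases}1,&i\in T,\\ (k-|T|)\,z_i\big/\sum_{l\notin T}z_l,&i\notin T,\end{cases}$$

$$\Phi(T)=\mu+\Big\|a_0+\sum_i z_i^Tw_ia_i\Big\|^2+\sum_i z_i^Tw_i^2-(1-\mu)\sum_{i\in T}w_i^2.$$

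All sums omit token $0$. The rounding below is a derandomization of Brewer's (1975) scheme for sampling without replacement.

**Algorithm 1: Relaxed Forward Selection**

1. **Input:** $K$, $\mu$, budget $k$, accuracy $\delta$.
2. Find $(y,z)$ with $z>0$ minimizing $\Psi$ within a factor $1+\delta$.
3. Set $T=\varnothing$. Repeat $k$ times: add an index $i\notin T\cup\{0\}$ minimizing $\Phi(T\cup\{i\})$.
4. **Output:** $T$.

The decoder uses a small constant $h_0$. If $H\ge h_0$, it enumerates all sets up to a constant size. Otherwise it runs Algorithm 1 for every $k$, and returns the best of $\{0\}$ and the sets $\{0\}\cup T$.

### 3.3 Theoretical Properties

Our main theorem says that this decoder has the best possible ratio.

**Theorem 3.1 (Approximation Threshold of ME-Decoding).** *Fix $\lambda>0$, $\mu\in(0,1)$ and $\delta>0$.*

*(a) A deterministic polynomial-time algorithm finds, on every $\mu$-instance, a set with $\mathrm{MES}(S)\ge(\alpha(\mu)-\delta)\,\mathrm{MES}^\star$.*

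*(b) Achieving the ratio $\alpha(\mu)+\delta$ on $\mu$-instances is NP-hard. This holds even when $p_i\propto\exp(\mathbf h^\top\mathbf e_i)$ for some hidden state $\mathbf h$.*

The same constant governs variance minimization.

**Theorem 3.2 (Approximation Threshold of Neighbor Selection).**

*(a) For every $K\succeq\mu I$ with unit diagonal, Algorithm 1 runs in time polynomial in the input size, $1/\mu$ and $1/\delta$. It returns a set of size $k$ with*

$$\mathrm{Var}(T)\le(1+\delta)\,\frac{(1+\mu)^2}{4\mu}\min_{|T'|=k}\mathrm{Var}(T').$$

*(b) For fixed $\mu\in(0,1)$ and $\delta>0$, achieving the factor $(1+\mu)^2/(4\mu)-\delta$ is NP-hard, even when $K=K_\mu(u)$ for given points $u$.*

Both lower bounds start from a Gaussian kernel that encodes a two-prover game with a very small gap. Gaussian kernels are closed under tensor products, and we show that tensor powers amplify this gap. Placing many copies around one target point then gives the exact constant.

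The next theorem treats high-entropy steps, where the choice of support matters most for generation. Here $\mu$ is part of the input.

**Theorem 3.3 (Complexity of High-Entropy Steps).** *Fix $\lambda>0$ and $\delta\in(0,1)$, and consider $\mu$-instances with $H\ge1/2$.*

*(a) The set $\{0\}$ achieves ratio $\Omega(\mu)$. Every optimal set has $O(\log(2/\mu))$ tokens, so $N^{O(\log(2/\mu))}$ score evaluations suffice to find one.*

*(b) It is NP-hard to achieve ratio $\mu^{1-\delta}$, and NP-hard to output a single token that belongs to an optimal set. Under randomized Gap-ETH, neither task can be done in time $f(\mu)\,|\mathrm{input}|^{o(\log(1/\mu))}$ for any function $f$.*

## 4 Analysis

**Comparison with Greedy.** Table 2 compares the two ratios. As $\mu\to1$, the threshold is $1-O((1-\mu)^2)$.

| $\mu$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $1-e^{-\mu}$ | 0.095 | 0.221 | 0.393 | 0.528 | 0.593 |
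| $\alpha(\mu)$ | **0.331** | **0.640** | **0.889** | **0.980** | **0.997** |

*Table 2: The earlier guarantee and the exact threshold.*

Xue et al. use their condition-number assumption to make the greedy trajectory unimodal. Their approximation ratio does not need it.

**Proposition 4.1 (Early Stopping without Unimodality).** *On every $\mu$-instance, forward selection stopped at the first non-improving step achieves ratio $1-e^{-\mu}$.*

Since $1-e^{-\mu}\ge\alpha(\mu)/4$, the guarantee of their fast algorithm is within a factor four of the threshold.

**Source of the Hardness.** Adding token $i$ to $\{0\}$ gains $(p_i-K_{0i}p_0)^2/(1-K_{0i}^2)$. This is large when $i$ is an improbable near-duplicate of token $0$, which receives a negative weight in (1). Such a token is a suppressor variable in the sense of Das and Kempe (2008).

Let $\mathrm{MEE}^+$ be the first maximum in (1) restricted to $x\ge0$, as in prototype selection (Gurumoorthy et al., 2019).

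**Proposition 4.2 (Nonnegative Weights).** *On every instance, with no eigenvalue assumption, each maximizer of $\mathrm{MEE}^+(S)c^{-|S|}$ has at most $1+2/\lambda$ tokens. For $\lambda=0.9$ it has at most two.*

With this sign constraint, the default decoder can therefore be computed exactly by scanning singletons and pairs.

## 5 Conclusion

The approximation threshold of ME-Decoding is $4\mu/(1+\mu)^2$ for every penalty parameter. Its reciprocal is the threshold for neighbor selection in squared-exponential Gaussian processes. At high entropy, improving on the top token by a power of $1/\mu$ requires essentially exhaustive search under Gap-ETH. For decoding, these obstacles disappear when negative weights are excluded.

## Limitations

All results are worst-case statements about the score. We ran no experiments and make no claim about generation quality. The exponent of the running time in Theorem 3.1(a) depends on $\lambda$, $\mu$ and $\delta$. Our hard instances use an embedding dimension that grows with $N$. Those of Theorem 3.1(b) have entropy tending to zero, which is unavoidable for fixed $\mu$. Those of Theorem 3.3(b) have high entropy and $\mu$ tending to zero.

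## Appendix A: Proofs of Theoretical Results

### A.1 Upper Bounds

**Proof of Theorem 3.2(a).** We may assume $\delta\le1$.

*The surrogate.* Let $T^*$ be optimal, with coefficients $y^*$, and put $r=\|a_0+\sum_i y_i^*a_i\|$. Then $\mathrm{Var}(T^*)=\mu+r^2+\mu\|y^*\|^2$.

Take $z$ to be the indicator of $T^*$ and $y=ty^*$, where $t=(1+\mu)/2$. The triangle and Cauchy–Schwarz inequalities give

$$\Big\|a_0+t\sum_i y_i^*a_i\Big\|^2\le\big((1-t)\sqrt{1-\mu}+tr\big)^2\le(1-t)^2+\frac{t^2r^2}{\mu}.$$

Since $\mu+(1-t)^2=t^2$, we obtain

$$\min\Psi\le t^2\Big(1+\frac{r^2}\mu+\|y^*\|^2\Big)=\frac{\mathrm{Var}(T^*)}{\alpha(\mu)}.$$

The minimum lies in $[\mu,1]$ and is attained with $\|y\|\le1$. Mixing $z$ with the uniform feasible vector, with weight $\delta/4$, increases $\Psi$ by a factor at most $(1-\delta/4)^{-1}$. We may therefore impose $z_i\ge\delta/(4N)$. On this domain $\Psi$ has a polynomial Lipschitz constant, so projected subgradient descent carries out Step 2.

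*The rounding.* We have $\Phi(\varnothing)=\Psi(y,z)$. For $|T|=k$, the value $\Phi(T)$ is the quadratic form of $K$ at $\chi_0+\sum_{i\in T}w_i\chi_i$, so $\Phi(T)\ge\mathrm{Var}(T)$. It remains to show that, at each step, some index does not increase $\Phi$.

Let $j=k-|T|\ge1$, and let $\zeta$ be $z^T$ with its entries on $T$ set to zero. Thus $\sum_i\zeta_i=j$. Adding $i$ multiplies the other entries of $\zeta$ by $(j-1)/(j-\zeta_i)$, so by induction all $\zeta_i\le1$.

If some $\zeta_i=1$, adding $i$ leaves $z^T$ unchanged and does not increase $\Phi$. Otherwise, for every $i\notin T$,

$$z^{T\cup\{i\}}-z^T=t_i\,(\chi_i-\zeta/j),\qquad t_i=\frac{j(1-\zeta_i)}{j-\zeta_i}\in(0,1].$$

Put $f_i=w_ia_i$ and $\bar f=\sum_i\zeta_if_i/j$. Sum the increments of $\Phi$ with the positive weights $\zeta_i/t_i$. The linear terms cancel, because $\sum_i\zeta_i(\chi_i-\zeta/j)=0$. What remains is

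$$\sum_{i\notin T}\frac{\zeta_i}{t_i}\big(t_i^2\|f_i-\bar f\|^2-\|f_i\|^2\big)\le\sum_{i\notin T}\zeta_i\big(\|f_i-\bar f\|^2-\|f_i\|^2\big)=-j\|\bar f\|^2\le0.\qquad\blacksquare$$

**Proof of Theorems 3.1(a) and 3.3(a).** Since $\mathrm{MEE}(S)\le|S|p_0^2/\mu$, we have

$$\mathrm{MES}(S)\le\mu^{-1}|S|\,c^{1-|S|}\,\mathrm{MES}(\{0\}).$$

Suppose $H\ge h_0$. Then $|S|c^{1-|S|}$ is bounded by a constant, and it is below $\mu$ once $|S|$ exceeds a constant multiple of $\log(2/\mu)$. Both constants depend only on $\lambda h_0$. This proves Theorem 3.3(a), and shows that enumeration solves the case $H\ge h_0$ of Theorem 3.1(a).

In general, $\|p\|^2\le p_0$ gives $1-p_0\le H$, and hence $\|p-\chi_0\|\le2H$. The seminorm $x\mapsto(x_S^\top K_S^{-1}x_S)^{1/2}$ is at most $\|x\|/\sqrt\mu$. At $\chi_0$ it equals $\mathrm{Var}(S\setminus\{0\})^{-1/2}\ge1$ if $0\in S$, and it vanishes otherwise. Therefore, for fixed $\mu$ and uniformly in $S$,

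$$\mathrm{MEE}(S)=\begin{cases}(1+O(H))/\mathrm{Var}(S\setminus\{0\}),&0\in S,\\ O(H^2),&0\notin S.\end{cases}\tag{2}$$

If $H<h_0$ and $h_0$ is small, an optimal set $S^*$ thus contains $0$. Either $S^*=\{0\}$, or Algorithm 1 with $k=|S^*|-1$ and accuracy $\delta/2$ yields a set $\{0\}\cup T$ of the same size. By (2), its energy is at least

$$(1-O(h_0))\,\frac{\alpha(\mu)}{1+\delta/2}\,\mathrm{MEE}(S^*).$$

A sufficiently small $h_0$ completes the proof. $\blacksquare$

### A.2 Games and Adaptive Kernels

A *game* consists of a $D$-regular loopless multigraph on a set $V$ of $m$ vertices, an alphabet $\Sigma$, and a map $\pi_{e,v}$ on $\Sigma$ for each edge $e$ and endpoint $v$. A labeling $(a_v)$ satisfies $e=vw$ if $\pi_{e,v}(a_v)=\pi_{e,w}(a_w)$. The *$\nu$-gap problem* is to distinguish two cases:

- **Yes:** some labeling satisfies every edge.
- **No:** no labeling satisfies more than a fraction $\nu$ of the edges.

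We use two published results, each valid for every constant $\nu>0$.

**(G1)** The $\nu$-gap problem is NP-hard for bipartite games with a constant alphabet.

This follows from the hardness of biregular Label Cover (Arora et al., 1998; Raz, 1998; Feige, 1998). Take two copies of the projecting side, with one edge between the copies for each ordered pair of Label Cover edges that share their other endpoint. For soundness, label that endpoint by projecting from a random neighbor in the second copy.

**(G2)** Under randomized Gap-ETH, the $\nu$-gap problem has no algorithm with running time $f(m)\,|\mathrm{input}|^{o(m)}$ (Manurangsi, 2020, Theorem 9 with right degree $t=2$).

We may assume that $m$ is large, and all asymptotics below are for $m\to\infty$. Choosing labels from lists at random gives the usual consequence:

**(G3)** In a No game, give each vertex a possibly empty list of at most $\ell$ labels. Then the lists at the two endpoints have a common image on at most a fraction $\ell^2\nu$ of the edges.

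The next lemma reduces the adaptive bandwidth to one equation.

**Lemma A.1 (Realization).** *Let $K=K_\mu(u)$ with $\mu\in(0,1)$, and let $p$ be a probability vector, possibly with zero entries, such that*

$$\sum_{i,j}p_ip_j\log(1/K_{ij})=2.\tag{3}$$

*From $u$ and $p$, given to polynomially many bits, one can compute in polynomial time an instance whose kernel and probabilities match $K$ and $p$ to any prescribed polynomial number of bits. Its probabilities are the softmax of a hidden state.*

*Proof.* Append to each $u_i$ a private coordinate of squared length $\log(1/(1-\mu))$. The new points $u'_i$ are linearly independent, and $K=G(u')$.

Let $\mathbf e_i$ be the normalization of $(u_i',Z)$ for a large number $Z$. With $U=\max_i\|u_i'\|$,

$$2Z^2C_{ij}=\|u_i'-u_j'\|^2+O(U^4/Z^2).$$

By (3), $2Z^2\epsilon=2+O(U^4/Z^2)$. Hence $C_{ij}/\epsilon$ tends to $\|u_i'-u_j'\|^2/2$, and a $Z$ with polynomially many bits gives the required precision.

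Round the coordinates, keeping the private ones nonzero, and round $p$ to a positive probability vector. By linear independence, the system $\mathbf h^\top\mathbf e_i=\log p_i$ has a solution. $\blacksquare$

We always take enough bits that each score changes by $o(1)$ and the smallest eigenvalue changes by $o(\mu)$.

### A.3 A Hard Gaussian Kernel

**Lemma A.2 (Gap Amplification).** *For every $\xi\in(0,1)$ there are $\kappa,\nu>0$ with the following property. From a game as in (G1), one can compute an integer $k\to\infty$, together with $O(k)$ points $h_i$ and signs $\sigma_i\in\{\pm1\}$, in polynomial time. They satisfy $\|h_i\|^2=\log(1/\kappa)$, and $W=G(h)$ satisfies $W\succeq\kappa J$. Moreover:*

*(Yes) Some $x^*$ has $k$ nonzero entries, each equal to the corresponding $\sigma_i$, and*

$$\mathbf 1^\top x^*=0,\qquad x^{*\top}Wx^*\le\xi k,\qquad|x^*|^\top W|x^*|\le2\kappa k^2.$$

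*(No) Every $x$ satisfies*

$$(\sigma^\top x)^2\le(1+\xi)(\|x\|_0+\xi k)\;x^\top(W-\kappa J)x.$$

*Proof.* For small $\eta>0$, put

$$t=\log(1/\eta),\qquad\beta=\eta t/4,\qquad n=\lceil1/(\eta\sqrt t)\rceil.$$

As $\eta\to0$, we have $n\eta\to0$ and $n\beta\to\infty$. Fix $\eta$ so that $(1-\beta)^n\le\xi$ and $(1-\eta)^{-n}\le1+\xi/3$.

*Step 1: A weak gap.* We define *checks*. Each has a weight, a scope of one or two vertices, and a map on the labels of each vertex in its scope.

- Each vertex has a check of weight $1-2\beta$ with the identity map.
- Each vertex has a check of weight $\beta$ with a constant map.
- Each edge $e$ is a check of weight $\beta/D$ with the maps $\pi_{e,v}$.

The checks containing a given vertex have total weight 1.

Let $L_{(v,a),(w,b)}$ be the total weight of the checks that contain $v$ and $w$ and give $a$ and $b$ the same image. Each check contributes a Gram matrix. Thus $L\succeq(1-2\beta)I$, the diagonal of $L$ is 1, and its other entries lie in $[0,2\beta]$.

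Let $\sigma_v=\pm1$ according to the side of $v$. A tuple of vertices receives the product of their signs, and any index built from a tuple inherits its sign.

*Step 2: Soundness of the tensor power.* We claim that, for small enough $\nu$, every No game satisfies

$$2\sigma^\top x-x^\top L^{\otimes n}x\le(1+\xi/3)(\|x\|_0+\xi m^n)\qquad\text{for all }x.\tag{4}$$

A product check $q=(q_1,\dots,q_n)$ has the product weight $\omega_q$, the product scope, and coordinatewise maps. Its scope contains at most $2^n$ elements of $V^n$. We have

$$x^\top L^{\otimes n}x=\sum_q\omega_q\sum_zX_{q,z}^2,$$

where $X_{q,z}$ is the sum of $x_{v,a}$ over $v$ in the scope and $a\in\Sigma^n$ with image $z$.

For $v\in V^n$, let $\Lambda_v=\{a:x_{v,a}\neq0\}$ and $s_v=\sum_ax_{v,a}$. The product of the constant checks at $v$ has weight $\omega=\beta^n$ and contributes $\omega s_v^2$.

Fix an integer $\ell$. Call any other product check *bad* if its scope contains a vertex with $|\Lambda_v|>\ell$, or two vertices whose lists have a common image. For a check that is not bad, the images of different lists are disjoint. Applying $X^2\ge2\sigma_vX-1$ to each image of each $\Lambda_v$ gives

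$$\sum_zX_{q,z}^2\ge\sum_{v\in q}(2\sigma_vs_v-|\Lambda_v|).$$

Let $\rho_v\le1$ be the weight of the bad checks containing $v$. Dropping their contributions, the left side of (4) is at most

$$\sum_v\Big[(1-\rho_v-\omega)|\Lambda_v|+2(\rho_v+\omega)\sigma_vs_v-\omega s_v^2\Big]\le\|x\|_0+\frac3\omega\sum_v\rho_v.$$

Indeed, the last two terms in the bracket vanish if $\Lambda_v$ is empty. Otherwise their sum is at most $(\rho_v+\omega)^2/\omega\le\omega|\Lambda_v|+3\rho_v/\omega$.

The checks containing a list longer than $\ell$ have total weight at most $\|x\|_0/\ell$. In any other bad check, two vertices with a common image differ in some coordinate $j$, so $q_j$ is an edge.

Fix $j$, the checks $q_i$ for $i\ne j$, and the other coordinates of the two vertices. Given the first two choices, there are at most $4^n$ possibilities for the third. Because the game is bipartite, taking $j$th coordinates now assigns one list to each of its vertices. We use the empty list wherever the original list is longer than $\ell$. By (G3), at most a fraction $\ell^2\nu$ of the edges $q_j$ give a common image.

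All product checks together weigh at most $m^n$. Consequently,

$$\sum_v\rho_v\le2^n\big(\|x\|_0/\ell+n4^n\ell^2\nu m^n\big).$$

Choosing $\ell$ large, and then $\nu$ small, proves (4).

*Step 3: Making the off-diagonal entries small.* Replace each pair $(v,a)$ by $M=m^2$ copies, and put

$$L'=I+(L-I)\otimes J_M/M,\qquad k=(mM)^n.$$

Let the random matrix $\Pi$ select one uniform copy of each pair, independently. Comparing entries gives $\mathbb E\,\Pi^\top L\Pi=L'/M$. In particular, $L'\succeq0$.

Apply (4) to $(\Pi_1\otimes\dots\otimes\Pi_n)x$ with independent $\Pi_j$. Taking expectations and multiplying by $M^n$ yields

$$2\sigma^\top x-x^\top L'^{\otimes n}x\le(1+\xi/3)(\|x\|_0+\xi k).$$

Optimizing the scale of $x$ gives

$$(\sigma^\top x)^2\le(1+\xi/3)(\|x\|_0+\xi k)\,x^\top L'^{\otimes n}x.\tag{5}$$

*Step 4: The Gaussian kernel.* Put $W_1=\eta J+(1-\eta)L'$, and let $\Gamma_1$ be the entrywise logarithm of $W_1/\eta$. Its diagonal is $t$. Its other entries are $\log(1+E_{ij})$, where

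$$E=\frac{1-\eta}{\eta}(L'-I)\succeq-\frac t2I,\qquad 0\le E_{ij}=O(1/M).$$

We have $|\log(1+E_{ij})-E_{ij}|\le E_{ij}^2/2$, and these errors have row sums $O(m/M)$. Hence $\Gamma_1\succeq(t/2-o(1))I\succeq0$.

The matrix $\Gamma_{ii'}=\sum_{j=1}^n(\Gamma_1)_{i_ji'_j}$ on $n$-tuples is therefore positive semidefinite. Let the points $h_i$ have Gram matrix $\Gamma$, and put $\kappa=\eta^n$. There are $|\Sigma|^nk$ points, each of squared norm $\log(1/\kappa)$, and

$$W=G(h)=W_1^{\otimes n}\succeq\kappa J+(1-\eta)^nL'^{\otimes n}.$$

Together with (5) and $(1+\xi/3)^2\le1+\xi$, this proves the No case.

*Step 5: The Yes case.* Given a satisfying labeling, let $x_1$ equal $\sigma_v$ at $(v,a_v)$ and zero elsewhere. The two sides have equal size, so $\mathbf 1^\top x_1=0$. Every edge check cancels on $x_1$, and counting the contributions gives

$$x_1^\top Lx_1=(1-\beta)m,\qquad|x_1|^\top L|x_1|=(1+\beta)m.$$

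For $x^*=(x_1\otimes\mathbf 1_M)^{\otimes n}$, it follows that

$$x^{*\top}Wx^*=(1-\eta)^n(1-\beta)^nk\le\xi k,$$

$$|x^*|^\top W|x^*|=\big(\eta(mM)^2+O(mM)\big)^n\le2\kappa k^2.\qquad\blacksquare$$

### A.4 The Sharp Lower Bounds

**Lemma A.3 (Variance Gap).** *Fix $\mu\in(0,1)$ and $\theta>0$. Given an integer $\bar k$ and $O(\bar k)$ points with $u_0=0$, it is NP-hard to distinguish the following cases for $K=K_\mu(u)$.*

*(Yes) Some $T$ of size $\bar k$ has $\mathrm{Var}(T)\le(1+\theta)\dfrac{2\mu}{1+\mu}$.*

*(No) Every $T$ has $\mathrm{Var}(T)\ge\dfrac{1+\mu s}{(1+\theta)(1+s)}$, where $s=|T|/\bar k$.*

*Proof.* Take a large constant $R\ge4$, and apply Lemma A.2 with a small constant $\xi$. Define $Q$, $\bar k$ and $\zeta>0$ by

$$Q=\lceil e^R/\sqrt R\rceil,\qquad\bar k=Qk,\qquad(1-\mu)\kappa\zeta^2Re^{-R}\bar k=1.$$

Note that $\zeta\to0$. Put $u_0=0$, and place $Q$ copies of the configuration $(\sqrt R-\zeta\sigma_i,\,h_i)_i$ in mutually orthogonal subspaces.

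Within one copy, the Gaussian matrix is

$$G_1=(1-a)W+a\operatorname{diag}(\sigma)\,W\operatorname{diag}(\sigma),\qquad a=(1-e^{-2\zeta^2})/2.$$

The kernel between $u_0$ and a copy is the vector $b=b_0\mathbf 1+b_1\sigma$, where

$$(b_0,b_1)=\sqrt\kappa\,e^{-(R+\zeta^2)/2}\big(\cosh(\sqrt R\zeta),\,\sinh(\sqrt R\zeta)\big).$$

The kernel between two different copies is $bb^\top$. Our parameters satisfy

$$\frac{b_0^2}\kappa\to e^{-R},\qquad\frac{b_1^2}{\kappa a}\to Re^{-R},\qquad b_1^2\bar k\to\frac1{1-\mu},\qquad\kappa ak\le\frac{1+o(1)}{(1-\mu)\sqrt R}.\tag{6}$$

Write $y=(y_1,\dots,y_Q)$, with one block per copy, and put $X=1+\sum_jb^\top y_j$. The quadratic form of $K$ at $\chi_0+y$ is

$$\mathcal E=\mu+\mu\|y\|^2+(1-\mu)\Big[X^2+\sum_jy_j^\top(G_1-bb^\top)y_j\Big].\tag{7}$$

*Yes case.* Take $y_j=-x^*/((1+\mu)b_1\bar k)$ for every $j$. Then

$$X=\frac{\mu}{1+\mu},\qquad\|y\|^2\to\frac{1-\mu}{(1+\mu)^2},\qquad\sum_jy_j^\top G_1y_j\le(\xi+2\kappa ak)\|y\|^2.$$

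By (6) and (7),

$$\mathcal E\le\frac{2\mu}{1+\mu}+\xi+\frac2{\sqrt R}+o(1).$$

This gives the claim for small $\xi$ and large $R$.

*No case.* We have $W\succeq\kappa J$ and $bb^\top\preceq2b_0^2J+2b_1^2\sigma\sigma^\top$. Since $R\ge4$, (6) gives $2b_1^2\le\kappa a$ and $(1-a)\kappa-2b_0^2\ge\kappa/2$. Therefore

$$G_1-bb^\top\succeq(1-a)(W-\kappa J)+\tfrac\kappa2J.$$

Let $y$ be supported on $T$, and put

$$d=\sum_j\sigma^\top y_j,\qquad Z=\frac{(1+\xi)(s+\xi)\bar k}{1-a}.$$

Cauchy–Schwarz gives $d^2\le|T|\,\|y\|^2\le Z\|y\|^2$. Lemma A.2 and Cauchy–Schwarz over the copies give

$$d^2\le Z(1-a)\sum_jy_j^\top(W-\kappa J)y_j.$$

Inserting both bounds into (7), we get

$$\mathcal E-\mu\ge(1-\mu)X^2+\frac{(1-\mu)\kappa}2\sum_j(\mathbf 1^\top y_j)^2+\frac{d^2}Z.$$

Now apply Cauchy–Schwarz to the identity $1=X-b_0\sum_j\mathbf 1^\top y_j-b_1d$. This yields

$$1-\mu\le(\mathcal E-\mu)\Big[1+\frac{2Qb_0^2}\kappa+(1-\mu)b_1^2Z\Big].$$

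By (6), the bracket is at most

$$1+\frac4{\sqrt R}+(1+\xi)(s+\xi)+o(1)(1+s),$$

uniformly in $s$. For small $\xi$ and large $R$, this is at most $(1+\theta)(1+s)$. The claim follows from $\mu+\frac{1-\mu}{1+s}=\frac{1+\mu s}{1+s}$.

The points can be computed to polynomially many bits in polynomial time. Starting with a smaller $\theta$ absorbs the rounding error. $\blacksquare$

**Proof of Theorem 3.2(b).** At $s=1$, the two bounds of Lemma A.3 differ by the factor $(1+\theta)^{-2}(1+\mu)^2/(4\mu)$. Take $\theta$ small. $\blacksquare$

**Proof of Theorem 3.1(b).** Take the points of Lemma A.3, and set $\gamma=\frac{1-\mu}{2(1+\mu)}$. Choose $h=\Theta(1/\bar k)$ so that

$$\big(1+2\lambda h(1-h)\big)^{\bar k}=e^\gamma.$$

Add a token $\infty$ in a new orthogonal direction, at the distance for which

$$K_{0\infty}=\exp\Big(-\frac1{h(1-h)}\Big).$$

Let $p_0=1-h$ and $p_\infty=h$, and give the other tokens probability zero. Then (3) holds, $H=2h(1-h)$, and $c^{\bar k}=e^\gamma$.

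The off-diagonal kernel entries of token $\infty$ are at most $K_{0\infty}=e^{-\Omega(\bar k)}$, and $N=O(\bar k)$. Including this token therefore changes any variance by $o(1)$.

By (2), sets omitting token $0$ have score $o(1)$. A set containing $0$, with $T=S\setminus\{0,\infty\}$ and $s=|T|/\bar k$, has

$$\mathrm{MES}(S)=(1+o(1))\,\frac{e^{-\gamma s}}{\mathrm{Var}(T)}.$$

The function $\log\frac{1+s}{1+\mu s}-\gamma s$ is concave on $s\ge0$, since its second derivative is $(s+1/\mu)^{-2}-(s+1)^{-2}<0$. By the choice of $\gamma$, its derivative vanishes at $s=1$. Lemma A.3 now gives

$$\text{Yes: }\ \mathrm{MES}^\star\ge\frac{e^{-\gamma}}{1+\theta}\cdot\frac{1+\mu}{2\mu}-o(1),\qquad\text{No: }\ \mathrm{MES}^\star\le(1+\theta)e^{-\gamma}\frac2{1+\mu}+o(1).$$

The ratio of the second bound to the first tends to $(1+\theta)^2\alpha(\mu)$.

Run the construction with a constant $\mu'$ slightly larger than $\mu$, and choose $\mu'$ and $\theta$ so that $(1+\theta)^2\alpha(\mu')<\alpha(\mu)+\delta$. Lemma A.1 then produces the required $\mu$-instances. $\blacksquare$

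### A.5 High-Entropy Steps

**Proof of Theorem 3.3(b).** We encode a game by linear dependencies, following Arora et al. (1997). We then place it in the flat limit of the Gaussian kernel (Driscoll and Fornberg, 2002).

Fix an integer $r>4/\delta$, and put

$$\ell=3r^2,\qquad\nu=\frac1{64\ell^2},\qquad c_0=1+\frac\lambda2,\qquad\mu=c_0^{-\ell m},\qquad\rho=\mu^{1/(2r)}.$$

*Step 1: Vectors.* Use one coordinate for each vertex, and one for each pair of an edge and an image. Define

$$g_{v,a}=\chi_v+D^{-1/2}\sum_{e\ni v}\pm\chi_{e,\pi_{e,v}(a)},\qquad g_*=-\sum_v\chi_v,$$

with opposite signs at the two endpoints of each edge. All squared norms are at most $m$. A satisfying labeling gives $g_*+\sum_vg_{v,a_v}=0$.

In the No case, we claim that

$$\|y\|_0\le\ell m\quad\Longrightarrow\quad\Big\|\sum_iy_ig_i\Big\|^2\ge y_*^2.\tag{8}$$

We may assume $y_*=1$. Let $s_v=\sum_ay_{v,a}$, and regard the support of $y$ as a list at each vertex. At most $m/4$ lists are longer than $4\ell$, and their vertices touch at most half of the edges. By (G3), at least a quarter of the $mD/2$ edges join two short lists with disjoint images.

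Share each term $(s_v-1)^2$ of the squared norm equally among the $D$ edges at $v$. Each of the edges just counted contributes at least

$$\frac1D\sum_{v\in e}\Big((s_v-1)^2+\frac{s_v^2}{4\ell}\Big)\ge\frac2{D(4\ell+1)}.$$

The total is at least $m/(16\ell+4)\ge1$, which proves (8).

*Step 2: Tokens.* There are two clusters.

- Cluster $\mathcal A$ has tokens $(i,t)$ at the points $t\rho g_i$, for $t=1,\dots,r$. The index $i$ ranges over all pairs $(v,a)$ and $*$.
- Cluster $\mathcal B$ has tokens $b$ and $b'$ at $\Delta f_1$ and $\Delta f_1+\rho^2f_2$. The vectors $f_1,f_2$ are orthonormal and orthogonal to every $g_i$.

Let $K=K_\mu(u)$. For a small constant $q$, set

$$p_b=q,\qquad p_{(*,t)}=\phi\,t\,e^{-\|t\rho g_*\|^2/2}.$$

All other probabilities are zero, and $\phi=\Theta(1)$ normalizes $p$. For $q<2/5$, every probability is at most $2/5+o(1)$. Hence $H>1/2$ and $c_0\le c\le c_0^2$.

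The left side of (3) is $q(1-q)\Delta^2+o(1)$, where the error does not depend on $\Delta$. Choose $\Delta$ so that (3) holds, and take $q$ small enough that $(1-1/\Delta)^{-1}\le\sqrt{c_0}$.

Writing $\hat x_i=x_ie^{-\|u_i\|^2/2}$, we have

$$x^\top G(u)x=\sum_{j\ge0}\frac1{j!}\Big\|\sum_i\hat x_iu_i^{\otimes j}\Big\|^2.\tag{9}$$

The cross term between the clusters is $2(\sum_{\mathcal A}\hat x_i)(\sum_{\mathcal B}\hat x_i)$. Use the term $j=0$ of (9) for $\mathcal A$ and the term $j=1$ for $\mathcal B$. They bound the absolute value of the cross term by $1/\Delta$ times the sum of the two within-cluster forms. By (1),

$$\mathrm{MEE}(S)\le\sqrt{c_0}\,\big(\mathrm{MEE}(S\cap\mathcal A)+\mathrm{MEE}(S\cap\mathcal B)\big).\tag{10}$$

Also,

$$\mathrm{MEE}(S\cap\mathcal B)\le\mathrm{MEE}(\mathcal B)=\frac{q^2}{1-(1-\mu)^2e^{-\rho^4}}=\Theta(\mu^{-2/r}).$$

*Step 3: The Yes case.* Solve a Vandermonde system for constants $w_1,\dots,w_r$ such that $\sum_tw_tt=1$, and $\sum_tw_tt^j=0$ for the other $j\in\{0,\dots,r-1\}$.

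Set $\hat x_{(i,t)}=w_t$ for $i=*$ and for the $m$ pairs of a satisfying labeling, and set the other entries to zero. Every term of (9) with $j<r$ vanishes, the term $j=1$ because the vectors $g_i$ sum to zero. For $j\ge r$, the tensor in (9) has norm at most $O(m)(r\rho\sqrt m)^j$.

Thus $x^\top Kx\le m^{O(1)}\mu$, while $p^\top x=\phi$. The support has at most $r(m+1)$ tokens, so

$$\mathrm{MES}^\star\ge m^{-O(1)}\mu^{-1}c_0^{-2r(m+1)}\ge\mu^{-1+1/r}.$$

*Step 4: The No case.* A set with more than $\ell m$ tokens has score at most $\mu^{-1}c_0^{-\ell m}=1$.

Suppose $|S|\le\ell m$ and $x$ is supported on $S\cap\mathcal A$. Put $y_i=\sum_tt\,\hat x_{(i,t)}$. Then $p^\top x=\phi y_*$. By (8) and the term $j=1$ of (9),

$$x^\top Kx\ge(1-\mu)\rho^2y_*^2.$$

Hence $\mathrm{MEE}(S\cap\mathcal A)=O(\mu^{-1/r})$. By (10) and the score of $\mathcal B$, we get $\mathrm{MES}^\star=\Theta(\mu^{-2/r})$.

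*Step 5: Conclusion.* Lemma A.1 produces a $(\mu/2)$-instance. The optimal scores in the two cases differ by a factor $\Omega(\mu^{-1+3/r})$, which exceeds $(\mu/2)^{-1+\delta}$. An algorithm with the stated ratio therefore decides the game.

For the second task, consider any $S$ with $\mathrm{MES}(S)\ge c_0^{-1/4}\mathrm{MES}^\star$. Every optimal set of the realized instance has this property.

In the Yes case, (10) forces $\mathrm{MEE}(S\cap\mathcal B)=o(\mathrm{MEE}(S\cap\mathcal A))$. If $S$ met $\mathcal B$, deleting that part would multiply its score by at least $\sqrt{c_0}-o(1)$, which is impossible. So $S\subseteq\mathcal A$.

In the No case, $|S|\le\ell m$, and the same argument with the clusters exchanged gives $S\subseteq\mathcal B$. Any one token of an optimal set therefore decides the game.

The reduction takes polynomial time, and $\log(1/\mu)=\Theta(m)$. The theorem follows from (G1) and (G2). $\blacksquare$

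### A.6 Proofs for Section 4

**Proof of Proposition 4.1.** Let an optimal set have size $k$ and energy $F^*$. Let $F_t$ be the greedy energies, with $F_0=0$, and let $\tau\ge1$ be the stopping size.

Das and Kempe (2011) prove that the sum of the individual gains of the elements of any set is at least $\lambda_{\min}(K)$ times their joint gain. Hence

$$F_{t+1}\ge g(F_t),\qquad g(F)=F+\frac\mu k(F^*-F).$$

The map $g$ is nondecreasing, and its $k$th iterate satisfies $g^k(0)\ge(1-e^{-\mu})F^*$.

If $k\le\tau$, then $F_\tau c^{-\tau}\ge F_kc^{-k}\ge g^k(0)c^{-k}$, as required.

If $k>\tau$, we may assume $F_\tau<F^*$. The stopping rule gives $g(F_\tau)\le F_{\tau+1}\le cF_\tau$. The iterates of $F_\tau$ under $g$ increase, and $g(F)/F$ decreases in $F$. Therefore

$$c^{k-\tau}F_\tau\ge g^{k-\tau}(F_\tau)\ge g^k(0)\ge(1-e^{-\mu})F^*.\qquad\blacksquare$$

**Proof of Proposition 4.2.** Let $S$ be optimal, with size $s\ge2$, energy $F$ and weights $x$. Since $c>1$, every weight on $S$ is positive, so $(Kx)_i=p_i$ on $S$. The entries of $K$ are nonnegative, which gives

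$$x_i\le p_i,\qquad F=x^\top Kx\ge\sum_ix_i^2.$$

Setting $x_i$ to zero lowers $2p^\top x-x^\top Kx$ by exactly $x_i^2$. By the optimality of $S$, we have $x_i^2\ge F(c-1)/c$. Summing over $S$ gives

$$(s-1)\lambda H\le1.\tag{11}$$

Comparison with $\{0\}$ gives $F\ge cp_0^2$, so $p_i\ge\sqrt{\lambda H}\,p_0$ on $S$. Since $p_0\ge1-H$,

$$H\ge1-p_0\ge(s-1)\sqrt{\lambda H}\,(1-H),\qquad\text{and hence}\qquad\lambda(s-1)^2\le\frac H{(1-H)^2}.\tag{12}$$

If $\lambda(s-1)>2$, then (11) gives $H<1/2$, which contradicts (12). If $\lambda=0.9$ and $s\ge3$, then (11) gives $H\le5/9$, and (12) would imply $3.6\le45/16$, which is false. $\blacksquare$
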